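# A Problem-Independent Merit Function for Stabilized Sequential Quadratic Programming with Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The directions of the stabilized sequential quadratic programming method need not decrease the standard penalty functions. We ask whether they decrease any fixed function at all. For equality-constrained problems and exact Hessians, we show that they do if the stabilization parameter is a continuous function of the Euclidean norm of the residual. The function is explicit, its only parameter is a bound on the primal variables, and no convexity or constraint qualification is needed. It contains the Lagrangian with the negative sign. With at least two variables and two constraints, both this sign and the primal bound are necessary for any locally Lipschitz, problem-independent formula in the primal-dual point, the Lagrangian and its gradient. The choice of the norm also matters. With at least two constraints and at least two more variables than constraints, every other $\ell_p$-norm produces closed trajectories of the direction field on some problem, and then no merit function exists. Finally, we consider linesearch for the new function. If it generates an infinite sequence with bounded primal part, each accumulation point solves the Lagrange system or makes the iteration matrix singular. If one of them is a solution with a noncritical multiplier, convergence is superlinear.

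**Keywords** Stabilized sequential quadratic programming · Merit function · Global convergence · Limit cycle · Superlinear convergence · Noncritical Lagrange multiplier

**Mathematics Subject Classification (2000)** 65K05 · 90C30 · 90C55

## 1 Introduction

The stabilized sequential quadratic programming method (sSQP) was proposed in [1] to retain fast convergence when Lagrange multipliers are not unique. Its local theory requires no constraint qualifications [2, 3], and for equality constraints it requires only a noncritical multiplier [4]; see also [5, Chapter 7] and the recent study of the primal rate in [6]. Global behavior is less well understood. The classical sequential quadratic programming method (SQP) has two natural merit functions: the squared residual of the Lagrange system when the Hessian is exact, and the $\ell_1$-penalty function when it is replaced by a positive definite matrix [7]. Stabilization destroys both descent properties. In [8], the lack of a suitable merit function is identified as the main obstacle to globalizing sSQP.

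In this article we ask whether this obstacle is real: *is there one function for which all sSQP directions are directions of descent?* The answer depends on a detail that plays no role in the usual local analysis, namely, on the norm in which the residual is measured. Let $L$ be the Lagrangian, $g$ its gradient in the primal variable $x$, $h$ the constraint mapping, and $\Phi:=(g,h)$. With the exact Hessian and the standard stabilization parameter $\sigma=\|\Phi\|$ (Euclidean norm), the derivative of
$$\|\Phi\|-L+\langle g,x\rangle+R\|g\|$$
along every sSQP direction is at most $-\|\Phi\|$, provided only that $\|x\|\le R$. This is not a penalty function, since it decreases when the value of the objective increases. We show that problem-independent formulas cannot avoid this feature. By contrast, if $\sigma=\|\Phi\|_p$ with $p\ne2$, the sSQP field can have closed trajectories, even for linear and linearly independent constraints. These two statements require at least two constraints and sufficiently many variables.

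We next recall how the existing globalizations proceed. The methods in [9–11] search on a primal-dual augmented Lagrangian, which depends on a multiplier estimate and a penalty parameter that are reset during the run. The usual augmented Lagrangian plays this role in [12] and in the recent work [13], while [14] relies on inexact restoration. Closest to our setting is [8], which employs the exact penalty function of Di Pillo and Grippo [15]. There the penalty parameters are increased according to several tests, and a scaled gradient direction replaces the sSQP direction when the tests fail. None of these works provides a fixed function that decreases along all sSQP directions. To our knowledge, the existence of such a function has not been studied.

Some ingredients of our function are classical. For constant $\sigma$ and at points where $g=0$, its descent property is the dual ascent property of the method of multipliers [16]. The expression $L-\langle g,x\rangle$ is familiar from Wolfe duality [17], and $\langle g,x\rangle+R\|g\|$ is the gap function [18] of a ball. Maximizing the Lagrangian with a penalty on $g$ was proposed in [19]. Our necessity proofs use an accessibility argument of the kind introduced by Carathéodory [20].

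Section 2 fixes the setting. Section 3 establishes the descent property, and Section 4 shows to what extent the form of the merit function is forced. Section 5 characterizes the residual-based stabilization rules that admit merit functions. Section 6 analyzes the resulting linesearch algorithm.

## 2 Problem Setting and Preliminaries

We deal with the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are twice continuously differentiable. For $u=(x,\lambda)\in\mathbb R^n\times\mathbb R^l$, put
$$L(u):=f(x)+\langle\lambda,h(x)\rangle,\qquad g(u):=\frac{\partial L}{\partial x}(u),\qquad \Phi(u):=(g(u),h(x)).$$
Thus $\Phi$ is the gradient of $L$, and $\Phi(u)=0$ is the Lagrange system of (1).

A *stabilization rule* is a continuous function $s:(\mathbb R^n\times\mathbb R^l)\setminus\{0\}\to(0,\infty)$. Given $u$ with $\Phi(u)\neq0$, an *sSQP direction* at $u$ is any solution $d=(\xi,\eta)$ of
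$$\frac{\partial^2L}{\partial x^2}(u)\xi+(h'(x))^{\mathrm T}\eta=-g(u),\qquad h'(x)\xi-\sigma\eta=-h(x), \tag{2}$$
with $\sigma=s(\Phi(u))$. As in [8], this means any stationary point of the sSQP subproblem, which is not assumed to be convex. Eliminating $\eta$ gives
$$H_\sigma(u)\xi=-g(u)-\frac1\sigma(h'(x))^{\mathrm T}h(x),\qquad H_\sigma(u):=\frac{\partial^2L}{\partial x^2}(u)+\frac1\sigma(h'(x))^{\mathrm T}h'(x). \tag{3}$$
We call $u$ *nonsingular* if $\Phi(u)\ne0$ and $H_\sigma(u)$ is invertible. Such points form an open set, on which the direction $d(u)$ is unique and continuous. A *trajectory* is a solution of $\dot u=d(u)$ in this set, and it is *closed* if it is periodic.

For a locally Lipschitz function $V$, let
$$V'_-(u;d):=\liminf_{t\to0+}\frac{V(u+td)-V(u)}{t}.$$
This quantity is continuous and positively homogeneous in $d$. We write $V'(u;d)$ when the limit exists. We call $V$ a *merit function* on a set $\Omega$ if it is locally Lipschitz near $\Omega$, and $V'_-(u;d)<0$ for every $u\in\Omega$ and every sSQP direction $d$ at $u$.

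If $z(\cdot)$ is a piecewise $C^1$ curve, then $V(z(\cdot))$ is locally Lipschitz, with derivative $V'_-(z(t);\dot z(t))$ for almost all $t$. Hence $V$ is nonincreasing along the curve if these numbers are nonpositive, and strictly decreasing if they are negative. In particular, no merit function exists on a set containing a closed trajectory.

Let $\Phi(\bar x,\bar\lambda)=0$. The multiplier $\bar\lambda$ is *noncritical* if there is no $\xi\in\ker h'(\bar x)\setminus\{0\}$ with $\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)\xi\in\operatorname{im}(h'(\bar x))^{\mathrm T}$. We shall use the following result of [4], in the form given in [8, Theorem 5.1].

**Theorem 2.1** *Let $\bar u=(\bar x,\bar\lambda)$ satisfy $\Phi(\bar u)=0$, with $\bar\lambda$ noncritical, and let $\sigma=\|\Phi(u)\|$.*

*Then the following assertions hold:*

*(a) For all $u$ near $\bar u$ with $\Phi(u)\neq0$, the system (2) has a unique solution $d(u)$, and $d(u)=O(\|\Phi(u)\|)$.*

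*(b) For every $\rho>0$, the iteration $u^{k+1}=u^k+d(u^k)$ started close enough to $\bar u$ stays within distance $\rho$ of $\bar u$ and converges superlinearly to a solution of the Lagrange system.*

Finally, some notation. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ always denote the Euclidean inner product and norm, and $\|\cdot\|_p$ is the $\ell_p$-norm. For linearly independent $p,q\in\mathbb R^n$, define the scaled Householder reflection
$$M(p,q):=\frac{\|q\|}{\|p\|}\left(I-2\frac{ww^{\mathrm T}}{\|w\|^2}\right),\qquad w:=\frac p{\|p\|}-\frac q{\|q\|}. \tag{4}$$
This matrix is symmetric and invertible, depends smoothly on $(p,q)$, and satisfies $M(p,q)p=q$.

## 3 Descent Property of Stabilized SQP Directions

In this section and the next, the rule has the form
$$\sigma=\theta(\|\Phi(u)\|), \tag{5}$$
where $\theta:(0,\infty)\to(0,\infty)$ is continuous. This covers constant parameters, powers of the residual, and the choice $\theta(t)=\min\{\bar\sigma,t\}$ of [8]. Fix a function $\Theta$ with
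$$\Theta'(t)=\frac t{\theta(t)},\qquad t>0,$$
and set $W(u):=\Theta(\|\Phi(u)\|)-L(u)$. We first differentiate $W$ along a solution of (2). For later use, $\sigma$ is left arbitrary at this point.

**Lemma 3.1** *Let $\Phi(u)\ne0$, and let $d=(\xi,\eta)$ solve (2) for some $\sigma>0$.*

*Then the directional derivative of $\|g(\cdot)\|$ at $u$ along $d$ equals $-\|g(u)\|$. Moreover, with $\theta_u:=\theta(\|\Phi(u)\|)$,*
$$W'(u;d)=-\frac{\|\Phi(u)\|^2}{\theta_u}+\left(\frac\sigma{\theta_u}-1\right)\langle h(x),\eta\rangle-\langle g(u),\xi\rangle. \tag{6}$$

*Proof* The system (2) states that
$$\Phi'(u)d=-\Phi(u)+(0,\sigma\eta). \tag{7}$$
In particular, $g(u+td)=(1-t)g(u)+o(t)$. This gives the first claim, including the case $g(u)=0$. By (7), the derivative of $\Theta(\|\Phi(\cdot)\|)$ along $d$ is
$$\frac{\langle\Phi(u),\Phi'(u)d\rangle}{\theta_u}=\frac{-\|\Phi(u)\|^2+\sigma\langle h(x),\eta\rangle}{\theta_u}.$$
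Subtracting $L'(u;d)=\langle g(u),\xi\rangle+\langle h(x),\eta\rangle$ yields (6). □

Under (5), the dual step disappears from (6). One more term removes the primal step as well. For $R>0$, define
$$V_R(u):=\Theta(\|\Phi(u)\|)-L(u)+\langle g(u),x\rangle+R\|g(u)\|, \tag{8}$$
$$\Delta_R(u):=\frac{\|\Phi(u)\|^2}{\theta(\|\Phi(u)\|)}+\langle g(u),x\rangle+R\|g(u)\|. \tag{9}$$

**Theorem 3.1** *Let the rule be given by (5), and let $\Phi(u)\neq0$.*

*Then every sSQP direction $d$ at $u$ satisfies*
$$V_R'(u;d)=-\Delta_R(u). \tag{10}$$
*If $\|x\|\le R$, then $\Delta_R(u)\ge\|\Phi(u)\|^2/\sigma>0$. Thus, for every problem (1), $V_R$ is a merit function on $\{u:\ \|x\|\le R,\ \Phi(u)\ne0\}$.*

*Proof* By (7), the derivative of $\langle g(u),x\rangle$ along $d$ is $-\langle g(u),x\rangle+\langle g(u),\xi\rangle$. Adding the derivatives from Lemma 3.1, with $\sigma=\theta_u$, we obtain (10). The bound on $\Delta_R$ follows from the Cauchy–Schwarz inequality. □

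The right-hand side of (10) involves neither $d$ nor second derivatives. The identity therefore holds however ill-conditioned (2) may be, and for all of its solutions if there are several. Note also that $R$ bounds the primal variables, whereas the parameter of the $\ell_1$-penalty function in SQP must bound the dual ones.

**Remark 3.1** Let $\sigma$ be constant, $\Theta(t)=t^2/(2\sigma)$, and $g(u)=0$. Put $y:=\lambda-h(x)/\sigma$. Then $x$ is a stationary point of the augmented Lagrangian $L(\cdot,y)+\|h(\cdot)\|^2/(2\sigma)$, whose value at $x$ is $-V_R(u)$. This is the connection with dual ascent mentioned in Section 1.

The sign of $L$ in (8) is tied to the sign of the stabilizing term. If $-\sigma\eta$ in (2) is replaced by $+\sigma\eta$, the same computation gives the merit function $\Theta(\|\Phi\|)+L-\langle g,x\rangle+R\|g\|$.

## 4 Necessity of the Form of the Merit Function

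One may hope that a more conventional formula would serve equally well. Let $X\subset\mathbb R^n$ be nonempty, open and connected, and let
$$F:X\times\mathbb R^l\times\mathbb R\times\big((\mathbb R^n\times\mathbb R^l)\setminus\{0\}\big)\to\mathbb R$$
be locally Lipschitz. We call $F$ *universal on $X$* if, for every problem (1) with quadratic $f$ and affine $h$, the function
$$u\mapsto F(x,\lambda,L(u),g(u),h(x)) \tag{11}$$
is a merit function on the set of nonsingular points with $x\in X$.

Since $f=L-\langle\lambda,h\rangle$, the form (11) includes the $\ell_1$-penalty function, the augmented Lagrangian, the squared residual, and the function of [15], each with fixed parameters. By Theorem 3.1, the formula (8) is universal on every bounded $X$, for $R$ large enough.

We denote the argument of $F$ by $z=(x,\lambda,a,g,v)$, so that $a$ and $v$ stand for the values of $L$ and $h$.

**Lemma 4.1** *Let $n\ge2$, let the rule be given by (5), and let $F$ be universal on $X$.*

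*Then, for every $z$ with $v\ne0$, every $(\xi,\eta)$, and $\sigma:=\theta(\|(g,v)\|)$,*
$$F'_-\big(z;(\xi,\ \eta,\ \langle g,\xi\rangle+\langle v,\eta\rangle,\ -g,\ \sigma\eta-v)\big)\le0, \tag{12}$$
*with strict inequality if $\xi\neq0$. Moreover, $F$ is constant along every piecewise $C^1$ curve in its domain on which $v\neq0$ and*
$$\dot a=\langle g,\dot x\rangle+\langle v,\dot\lambda\rangle,\qquad \dot g=0,\qquad \dot v=\sigma\dot\lambda. \tag{13}$$

*Proof* Let $\xi\ne0$. For $\zeta\perp\xi$, set
$$A:=\frac{(\sigma\eta-v)\xi^{\mathrm T}}{\|\xi\|^2}+v\zeta^{\mathrm T},\qquad q:=-g-\frac1\sigma A^{\mathrm T}v.$$
Then $A\xi=\sigma\eta-v$. The component of $A^{\mathrm T}v$ orthogonal to $\xi$ is $\|v\|^2\zeta$. Since $n\ge2$, we can therefore choose $\zeta$ so that $\xi$ and $q$ are linearly independent. Put $H:=M(\xi,q)-A^{\mathrm T}A/\sigma$, and consider (1) with
$$f(y):=a-\langle\lambda,v\rangle+\langle g-A^{\mathrm T}\lambda,y-x\rangle+\tfrac12\langle H(y-x),y-x\rangle,\qquad h(y):=v+A(y-x).$$
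At $u=(x,\lambda)$ we have $L(u)=a$, $\Phi(u)=(g,v)$ and $H_\sigma(u)=M(\xi,q)$. So $u$ is nonsingular, and $d(u)=(\xi,\eta)$ by (3).

By (7), the vector in (12) is the derivative of $(x,\lambda,L,g,h)$ along $d(u)$. As $F$ is locally Lipschitz, the left-hand side of (12) equals the lower directional derivative of (11), which is negative. The case $\xi=0$ follows by continuity.

Now replace $(\xi,\eta)$ in (12) by $t(\xi,\eta)$, divide by $t$, and let $t\to\infty$. This gives
$$F'_-\big(z;(\xi,\ \eta,\ \langle g,\xi\rangle+\langle v,\eta\rangle,\ 0,\ \sigma\eta)\big)\le0.$$
Hence $F$ is nonincreasing along curves satisfying (13). These equations are preserved by reversal of time, so $F$ is constant along such curves. □

**Theorem 4.1** *Let $n\ge2$ and $l\ge2$, let the rule be given by (5), and let $F$ be universal on $X$.*

*Then the following assertions hold:*

*(a) There is a strictly increasing function $\psi:\mathbb R\to\mathbb R$ such that*
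$$F(x,\lambda,a,0,v)=\psi(\Theta(\|v\|)-a)$$
*for all $x\in X$, $\lambda\in\mathbb R^l$, $a\in\mathbb R$ and $v\ne0$. In other words, the function (11) equals $\psi(V_R(u))$ wherever $g(u)=0$.*

*(b) The set $X$ is bounded.*

*Proof* (a) Take $g=0$. The equations (13) allow $x$ to move freely with all other variables fixed, so $F$ does not depend on $x$. Define the locally Lipschitz function
$$G(\lambda,w,v):=F(x,\lambda,\Theta(\|v\|)-w,0,v).$$

Since $l\ge2$, any two points $v,v'\ne0$ are joined by a polygonal path in $\mathbb R^l\setminus\{0\}$. Lift this path to a solution of (13). Then
$$\dot a=\frac{\langle v,\dot v\rangle}{\theta(\|v\|)}=\frac d{dt}\Theta(\|v\|),$$
so $w=\Theta(\|v\|)-a$ stays constant. The increment $\mu$ of $\lambda$ depends on the path only. Therefore,
$$G(\lambda,w,v)=G(\lambda+\mu,w,v')\quad\text{for all }\lambda,\ w. \tag{14}$$

Next, (12) with $\xi=0$ and $\eta=v'/\sigma$ shows that $t\mapsto G(\lambda+tv',w-t\|v'\|^2,v')$ is nonincreasing. Take any $b\ne0$ and $\varepsilon>0$, and use this with $v'=\varepsilon b$ and $t=1/\varepsilon$. Applying (14) to both sides of the resulting inequality, we obtain
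$$G(\lambda+b,w-\varepsilon\|b\|^2,v)\le G(\lambda,w,v)\quad\text{for all }\lambda,\ w.$$
Letting $\varepsilon\to0$ gives $G(\lambda+b,w,v)\le G(\lambda,w,v)$. Since $\lambda$ and $b$ are arbitrary, $G$ does not depend on $\lambda$. By (14), it does not depend on $v$ either.

Thus $G=\psi(w)$ with $\psi$ locally Lipschitz. Along the vector in (12) with $\xi\ne0$ and $\eta=0$, the derivative of $w$ is $-\|v\|^2/\sigma<0$. The strict inequality in (12) then gives $\psi'_-(w;-1)<0$ for every $w$. Hence $\psi$ is strictly increasing.

(b) Fix $z$ with $v\ne0$, a point $x'\in X$, and $\tau\in(0,1)$. Perform three moves:

1. Move $x$ to $x'$ according to (13), keeping $\lambda$, $g$ and $v$ fixed.
2. Contract $(g,v)$ to $(1-\tau)(g,v)$, keeping the other variables fixed.
3. Move $x'$ back to $x$ according to (13), again keeping $\lambda$, $g$ and $v$ fixed.

The first and third moves preserve $F$. The second does not increase it, by (12) with $(\xi,\eta)=0$. Consequently,
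$$F\big(x,\lambda,a+\tau\langle g,x'-x\rangle,(1-\tau)g,(1-\tau)v\big)\le F(x,\lambda,a,g,v).$$
If $X$ is unbounded, let $r:=\|x'-x\|\to\infty$, with $g:=-r^{-3/2}(x'-x)$ and $\tau:=r^{-1/2}$. In the limit, $F(x,\lambda,a-1,0,v)\le F(x,\lambda,a,0,v)$, which contradicts (a). □

In particular, under the assumptions of Theorem 4.1, a universal formula is strictly decreasing in the value of the objective wherever $g=0$. No penalty function with fixed parameters and no function of the residual alone can therefore be universal. The theorem does not claim uniqueness where $g\neq0$, and none holds there, since $R$ in (8) can be increased.

## 5 Other Stabilization Rules and Closed Trajectories

We now allow arbitrary rules $s$, and merit functions that depend on the problem in any way.

### 5.1 Characterization of the Rules Admitting Merit Functions

**Theorem 5.1** *Let $l\ge2$ and $n\ge l+2$, and let $s$ be a stabilization rule.*

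*Then the following properties are equivalent:*

*(a) The value $s(0,v)$ depends only on $\|v\|$.*

*(b) For every problem (1), a merit function exists on each compact set of nonsingular points.*

*(c) No problem (1) has a closed trajectory.*

*If (a) fails, a closed trajectory exists for a problem in which $h(x)=(x_1,\dots,x_l)$, and $f(x)=\|x\|^2/2$ near the feasible set and outside a compact set.*

The problem in the last assertion has linearly independent constraints and a single stationary point. This point is its global solution and satisfies the second-order sufficient condition. Note also that the rules $\|\Phi\|_p$ and $\min\{\bar\sigma,\|\Phi\|_p\}$, $1\le p\le\infty$, satisfy (a) only for $p=2$.

The main step is to construct the values of the constraints along the trajectory. Put $s_0(v):=s(0,v)$.

**Lemma 5.1** *Let $l\ge2$, and suppose that $s_0(v)$ is not a function of $\|v\|$.*

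*Then there exist $T>0$ and a $T$-periodic $C^\infty$ curve $v:\mathbb R\to\mathbb R^l\setminus\{0\}$, constant on some interval of positive length, such that*
$$\int_0^T\frac{\dot v+v}{s_0(v)}\,dt=0,\qquad\int_0^T\frac{\langle v,\dot v+v\rangle}{s_0(v)}\,dt=0. \tag{15}$$

*Proof* By continuity, there are unit vectors $e,e'$ and numbers $0<r_1<r_2$ with $s_0(re)>s_0(re')$ for all $r\in[r_1,r_2]$. Consider the loop that goes radially from $r_1e$ to $r_2e$, along the sphere to $r_2e'$, radially to $r_1e'$, and along the sphere back to $r_1e$. The spherical arcs contribute nothing to the integral of $\langle v,dv\rangle/s_0(v)$, so
$$\beta:=-\oint\frac{\langle v,dv\rangle}{s_0(v)}=\int_{r_1}^{r_2}\left(\frac r{s_0(re')}-\frac r{s_0(re)}\right)dr>0.$$
Set $b:=\oint dv/s_0(v)$, and choose $\varepsilon>0$ with $\varepsilon\|b\|_1<\beta$.

Let $e^1,\dots,e^l$ be the coordinate vectors. For each of the $2l$ points $\pm\varepsilon e^i$, attach to the loop a polygonal excursion in $\mathbb R^l\setminus\{0\}$ that goes to this point and returns along the same path. This changes neither $\beta$ nor $b$. Parametrize the enlarged loop by a $C^\infty$ mapping $\gamma$ on $[0,1]$, with all derivatives vanishing at the ends, at the corners, and at the turning points. Put
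$$b':=\int_0^1\frac{\gamma}{s_0(\gamma)}\,dt,\qquad\beta':=\int_0^1\frac{\|\gamma\|^2}{s_0(\gamma)}\,dt.$$

Define $v$ by running through $\gamma$ in time $\delta>0$, and additionally resting at $\pm\varepsilon e^i$ for the time $m_i^\pm s_0(\pm\varepsilon e^i)$. With $c:=b+\delta b'$, the conditions (15) become
$$c_i+\varepsilon(m_i^+-m_i^-)=0,\quad i=1,\dots,l,\qquad\varepsilon^2\sum_{i=1}^l(m_i^++m_i^-)=\beta-\delta\beta'.$$
For small $\delta$ we have $\varepsilon\|c\|_1<\beta-\delta\beta'$. These equations then have the positive solution
$$m_i^\pm=\frac{|c_i|\mp c_i}{2\varepsilon}+\frac{\beta-\delta\beta'-\varepsilon\|c\|_1}{2l\varepsilon^2}.\qquad □$$

*Proof of Theorem 5.1* Assume (a), and define $\theta$ by $s(0,v)=\theta(\|v\|)$. Let $K$ be a compact set of nonsingular points. Denote by $\omega(u)$ the right-hand side of (6) for $\sigma=s(\Phi(u))$ and $d=d(u)$. The function $\omega$ is continuous on $K$, and it is negative where $g(u)=0$, since $\sigma=\theta_u$ there. Hence $\|g\|$ is bounded away from zero on the compact set $\{u\in K:\omega(u)\ge0\}$. It follows that $\omega-c\|g\|<0$ on $K$ for large $c$. By Lemma 3.1, $W+c\|g\|$ is a merit function on $K$, which proves (b).

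That (b) implies (c) was observed in Section 2. It remains to construct a closed trajectory when (a) fails.

Take $v$ from Lemma 5.1, and let $Ax:=(x_1,\dots,x_l)$. Define
$$\sigma(t):=s_0(v(t)),\qquad\lambda(t):=\int_0^t\frac{\dot v+v}{\sigma}\,dr,\qquad\varphi(t):=-\int_0^t\langle\lambda,\dot v\rangle\,dr,$$
$$x(t):=\big(v(t),\ \cos(2\pi t/T),\ \sin(2\pi t/T),\ 0,\dots,0\big)\in\mathbb R^n.$$
The first equality in (15) makes $\lambda$ periodic. The second says that $\int_0^T\langle v,\dot\lambda\rangle\,dt=0$, so integration by parts shows that $\varphi$ is periodic too.

The vectors $\dot x(t)$ and $q(t):=-A^{\mathrm T}v(t)/\sigma(t)$ are linearly independent. Indeed, $q\ne0$, and the components with indices $l+1$ and $l+2$ both vanish for $q$ but not for $\dot x$. Using (4), set
$$M(t):=M(\dot x(t),q(t)),\qquad H(t):=M(t)-\frac{A^{\mathrm T}A}{\sigma(t)},\qquad p(t):=-A^{\mathrm T}\lambda(t).$$
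Then $H\dot x=-A^{\mathrm T}(v+\dot v)/\sigma=-A^{\mathrm T}\dot\lambda$. Thus
$$\dot\varphi=\langle p,\dot x\rangle,\qquad\dot p=H\dot x. \tag{16}$$

We claim that there is a $C^2$ function $f$ with
$$f(x(t))=\varphi(t),\qquad f'(x(t))=p(t),\qquad f''(x(t))=H(t)\quad\text{for all }t. \tag{17}$$
Consider the prescribed Taylor polynomials
$$P_t(y):=\varphi(t)+\langle p(t),y-x(t)\rangle+\tfrac12\langle H(t)(y-x(t)),y-x(t)\rangle.$$
By Whitney's extension theorem [21], it suffices that $H$ be continuous and that
$$p(\tau)-P_t'(x(\tau))=o(\|x(\tau)-x(t)\|),\qquad\varphi(\tau)-P_t(x(\tau))=o(\|x(\tau)-x(t)\|^2)$$
uniformly as $\|x(\tau)-x(t)\|\to0$. By periodicity we may assume $|\tau-t|\le T/2$, and then $\|x(\tau)-x(t)\|\ge4|\tau-t|/T$. From (16) and the uniform continuity of $H$,
$$p(\tau)-P_t'(x(\tau))=\int_t^\tau(H(r)-H(t))\dot x(r)\,dr=o(|\tau-t|),$$
$$\varphi(\tau)-P_t(x(\tau))=\int_t^\tau\langle p(r)-P_t'(x(r)),\dot x(r)\rangle\,dr=o(|\tau-t|^2).$$
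This proves the claim.

The compact curve $x(\cdot)$ does not meet $\ker A$. Take a smooth compactly supported function $\chi$ that equals $1$ near the curve and $0$ near $\ker A$. Replacing $f$ by $\chi f+(1-\chi)\|\cdot\|^2/2$ preserves (17) and gives $f$ the required form.

Let $h(x):=Ax$ and $u(t):=(x(t),\lambda(t))$. By (17), $\Phi(u(t))=(0,v(t))\neq0$. So the stabilization parameter at $u(t)$ is $\sigma(t)$, and $H_\sigma(u(t))=M(t)$ is invertible. Finally,
$$H\dot x+A^{\mathrm T}\dot\lambda=0,\qquad A\dot x-\sigma\dot\lambda=-v,$$
which is (2) for $d=\dot u$. Thus $u(\cdot)$ is a closed trajectory. □

### 5.2 Attracting Cycles

For smooth rules, such as $\sigma=\|\Phi\|_4$, the obstruction can be made stable with respect to both the starting point and the problem data. We use the following standard fact [22, Chapter VI]. Suppose that all but one of the Floquet multipliers of a periodic orbit of a $C^1$ vector field, counted with multiplicity, have modulus less than one. Then the orbit attracts all nearby trajectories, and every $C^1$-close field has an attracting periodic orbit nearby.

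**Theorem 5.2** *Let $l\ge2$ and $n\ge l+2$, and let $s$ be a $C^\infty$ rule violating property (a) of Theorem 5.1.*

*Then the problem in that theorem can be chosen so that $f$ is $C^\infty$ and the closed trajectory attracts all nearby trajectories. An attracting closed trajectory persists under all sufficiently $C^3$-small perturbations of $f$ and $h$ near the primal curve. In particular, one exists for a problem with polynomial $f$ and $h(x)=(x_1,\dots,x_l)$.*

*Proof* All the functions of $t$ in the previous construction are now $C^\infty$. Let $J$ be a compact interval of positive length on which $v$ is constant, and let $E:=A^{\mathrm T}(v^\perp)$ for this value of $v$. For $t\in J$, both $\dot x(t)$ and $q(t)$ are orthogonal to $E$. By (4), $M(t)$ acts on $E$ as a positive multiple of the identity and leaves $E^\perp$ invariant.

Replace this multiple by $1/\nu(t)$, where $\nu$ is smooth and positive and makes no change near the ends of $J$. The modified $M(t)$ is still symmetric and invertible, and maps $\dot x(t)$ to $q(t)$. Hence (16) remains valid for the corresponding $H(t)$. The number $\kappa:=\int_J(\nu/\sigma)\,dt$ can be made arbitrarily large.

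To obtain a smooth $f$, let $\tau(y)$ be the polar angle of $(y_{l+1},y_{l+2})$ multiplied by $T/(2\pi)$, and set $f(y):=P_{\tau(y)}(y)$ near the curve. By (16),
$$\frac{\partial}{\partial t}P_t(y)=\tfrac12\langle\dot H(t)(y-x(t)),y-x(t)\rangle.$$
Therefore $f(y)-P_t(y)=O(\|y-x(t)\|^3)$, which gives (17). We extend $f$ by the same cutoff as before.

Every trajectory satisfies $\dot g=-g$ and $\dot h-\sigma\dot\lambda=-h$, by (7). Linearize these equations along $u(\cdot)$, using the coordinates
$$\delta g=H\,\delta x+A^{\mathrm T}\delta\lambda,\qquad Y:=A\,\delta x-\sigma\,\delta\lambda.$$
This is a periodic change of variables, and it is invertible because its matrix is that of (2). The first equation gives $\frac d{dt}\delta g=-\delta g$, which accounts for $n$ Floquet multipliers equal to $e^{-T}$.

On the invariant subspace $\delta g=0$ we have $M\delta x=A^{\mathrm T}Y/\sigma$. With $N:=AM^{-1}A^{\mathrm T}$, the second equation becomes
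$$\dot Y=-\delta h+\langle s_0'(v),\delta h\rangle\dot\lambda-\dot\sigma\,\delta\lambda,\qquad\delta h=\frac{NY}\sigma,\qquad\delta\lambda=\frac{\delta h-Y}\sigma. \tag{18}$$
Outside $J$, the coefficients of (18) do not depend on $\nu$.

On $J$ we have $\dot\sigma=0$, $\dot\lambda=v/\sigma$ and $Nv=-\sigma A\dot x=0$. Hence $N=\nu\Pi$, where $\Pi$ is the orthogonal projector onto $v^\perp$, and (18) reduces to
$$\dot Y=-\frac\nu\sigma\,QY,\qquad Q:=\left(I-\frac1\sigma\,v\,(s_0'(v))^{\mathrm T}\right)\Pi.$$
Since $\Pi Q=\Pi$, the constant matrix $Q$ satisfies $Q^2=Q$ and has rank $l-1$. The monodromy matrix of (18), starting from the left end of $J$, is therefore
$$B\,(I-Q+e^{-\kappa}Q),$$
with $B$ independent of $\nu$. As $\kappa\to\infty$, it tends to a matrix of rank at most one. So for large $\kappa$, at least $l-1$ of its eigenvalues have modulus less than one. Altogether, $n+l-1$ Floquet multipliers have this property, and the orbit is attracting.

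Near the orbit, $C^3$-small changes of $f$ and $h$ produce $C^1$-small changes of $d(\cdot)$. This gives persistence, and the last assertion follows from the Weierstrass approximation theorem. □

### 5.3 The Role of the Hessian

The closed trajectories above necessarily involve nonconvex subproblems. Indeed, $g=0$ on any closed trajectory, since $\dot g=-g$. If $H_\sigma$ were positive definite along it, (3) would give
$$\frac d{dt}\frac{\|h\|^2}2=-\sigma\langle H_\sigma\xi,\xi\rangle\le0.$$
Periodicity would force $\xi=0$, and then $\dot\lambda=h/\sigma$ would keep a fixed nonzero direction, which is impossible.

It is thus tempting to convexify the subproblem by modifying the Hessian, as in SQP. However, this can destroy the descent property even for the Euclidean rule.

**Example 5.1** Let $n=l=1$, $\sigma=\min\{\bar\sigma,\|\Phi\|\}$, $f(x):=-x^2/\bar\sigma$ and $h(x):=x$. Replace the Hessian in (2) by $1$. Wherever $\|\Phi(u)\|\ge\bar\sigma$, the direction is
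$$\begin{pmatrix}\xi\\ \eta\end{pmatrix}=\frac1{1+\bar\sigma}\begin{pmatrix}1&-\bar\sigma\\ 1+2/\bar\sigma&-1\end{pmatrix}\begin{pmatrix}x\\ \lambda\end{pmatrix}.$$
The matrix has zero trace and positive determinant, so the orbits of this linear field are ellipses. The large ones lie entirely in the region $\|\Phi\|\ge\bar\sigma$. Hence the convexified directions admit no merit function on large balls with the solution removed, whereas the exact directions do, by Theorem 3.1.

## 6 Linesearch Algorithm and Its Convergence Properties

Theorem 3.1 yields a linesearch method that needs no tests on the direction. We take $\theta(t):=\min\{\bar\sigma,t\}$, and
$$\Theta(t):=t\ \text{ for }0\le t\le\bar\sigma,\qquad\Theta(t):=\frac{t^2+\bar\sigma^2}{2\bar\sigma}\ \text{ for }t>\bar\sigma.$$
Then $V_R$ is locally Lipschitz on the whole space, and
$$\Delta_R(u)\ge\|\Phi(u)\|\quad\text{whenever }\|x\|\le R\text{ and }\Phi(u)\neq0. \tag{19}$$

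**Algorithm 6.1** Fix $\bar\sigma>0$, $R>0$ and $\varepsilon,\beta\in(0,1)$. Take any $u^0=(x^0,\lambda^0)$, and put $k:=0$.

1. If $\Phi(u^k)=0$, stop.
2. Find a solution $d^k$ of (2) for $u=u^k$ and $\sigma=\min\{\bar\sigma,\|\Phi(u^k)\|\}$. If there is none, stop.
3. If $\|x^k\|>R$, put $R:=2\|x^k\|$.
4. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ satisfying
$$V_R(u^k+\alpha d^k)\le V_R(u^k)-\varepsilon\alpha\Delta_R(u^k). \tag{20}$$
5. Put $u^{k+1}:=u^k+\alpha_kd^k$, replace $k$ by $k+1$, and return to step 1.

By (10) and (19), step 4 always terminates.

**Theorem 6.1** *Let Algorithm 6.1 generate an infinite sequence $\{u^k\}$ with $\{x^k\}$ bounded, and let $\bar u=(\bar x,\bar\lambda)$ be an accumulation point of $\{u^k\}$.*

*Then the following assertions hold:*

*(a) If $\Phi(\bar u)\ne0$, then $\|d^k\|\to\infty$ along every subsequence of $\{u^k\}$ converging to $\bar u$. In particular, $H_\sigma(\bar u)$ is singular for $\sigma=\min\{\bar\sigma,\|\Phi(\bar u)\|\}$.*

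*(b) If $\Phi(\bar u)=0$ and $\bar\lambda$ is noncritical, then $\alpha_k=1$ for all large $k$, and the whole sequence converges to $\bar u$ superlinearly.*

*Proof* Each change at least doubles $R$, so $R$ is eventually constant, with $\|x^k\|\le R$. From then on $\{V_R(u^k)\}$ is decreasing. It has a subsequence converging to $V_R(\bar u)$, so it converges, and (20) gives $\alpha_k\Delta_R(u^k)\to0$.

(a) Suppose that $u^k\to\bar u$ along a subsequence on which $\{d^k\}$ is bounded. By (19), $\alpha_k\to0$ along this subsequence. Hence (20) eventually fails for $\alpha=t_k:=\alpha_k/\beta$, and $t_k\to0$.

The function $V_R-R\|g\|$ is continuously differentiable near $\bar u$. Also, by (7) and the continuity of $g'$,
$$g(u^k+t_kd^k)=(1-t_k)g(u^k)+o(t_k).$$
Together with (10), these facts give
$$V_R(u^k+t_kd^k)-V_R(u^k)=-t_k\Delta_R(u^k)+o(t_k).$$
Since $\varepsilon<1$ and $\Delta_R(u^k)$ is bounded away from zero, (20) holds for $\alpha=t_k$ and large $k$, a contradiction. Finally, if $H_\sigma(\bar u)$ were invertible, $d^k$ would converge to $d(\bar u)$ along the subsequence.

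(b) Let $u\to\bar u$ with $\|x\|\le R$ and $0<\|\Phi(u)\|\le\bar\sigma$, and let $d=(\xi,\eta):=d(u)$. By (7) and Theorem 2.1 (a),
$$\Phi(u+d)=(0,\sigma\eta)+o(\|d\|)=o(\|\Phi(u)\|),$$
$$L(u+d)-L(u)=\langle\Phi(u),d\rangle+O(\|d\|^2)=O(\|\Phi(u)\|^2).$$
Therefore $V_R(u+d)=-L(u)+o(\|\Phi(u)\|)$. On the other hand, (8) and (9) give $V_R(u)=-L(u)+\Delta_R(u)$. Thus
$$V_R(u+d)-V_R(u)=-\Delta_R(u)+o(\|\Phi(u)\|).$$
In view of (19), there is $\rho>0$ such that, for large $k$, the inequality $\|u^k-\bar u\|\le\rho$ implies $\sigma=\|\Phi(u^k)\|$ and $\alpha_k=1$.

Some iterate with a large index is close enough to $\bar u$ for Theorem 2.1 (b) to apply with this $\rho$. By induction, all subsequent iterates are those of the full-step method, and they converge superlinearly. Their limit is $\bar u$, because $\bar u$ is an accumulation point. □

Let us compare this with [8]. There, accumulation points are shown to be stationary for the penalty function, which by itself does not imply the Lagrange system. The superlinear rate is proved for sequences assumed to converge, with sufficiently large bounds on the penalty parameters. In Theorem 6.1, only sSQP directions are used, every accumulation point with invertible $H_\sigma$ solves the Lagrange system, and convergence of the sequence is a conclusion of (b), for any choice of the parameters.

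On the other hand, the safeguard in [8] keeps that algorithm defined when (2) is inconsistent, and Algorithm 6.1 has no such safeguard. Nor does a merit function guarantee bounded iterates. The next example shows that this limitation belongs to the directions themselves.

**Example 6.1** Let $n=l=1$, $f(x):=-x^2/2$, $h(x):=x$ and $\bar\sigma>1$. At any point with $x=\lambda>1$ we have $g=0$, $\sigma>1$, and
$$\xi=\eta=\frac x{\sigma-1}>0.$$
So, whatever positive stepsizes are used, the iterates stay on the ray $x=\lambda>1$ and move away from the solution $(0,0)$.

## 7 Conclusions

For equality-constrained problems with exact Hessians and a stabilization parameter determined by the Euclidean residual, all sSQP directions decrease the explicit function (8) as long as $\|x\|\le R$. For $n,l\ge2$, every locally Lipschitz problem-independent formula in $(x,\lambda,L,g,h)$ with such a descent property is an increasing transform of (8) where $g=0$. This explains why penalty functions do not fit sSQP. For $l\ge2$ and $n\ge l+2$, a residual-based rule admits merit functions on all compact sets of nonsingular points, for all problems, exactly when it depends only on $\|h\|$ where $g=0$.

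We have not treated inequality constraints or the numerical performance of Algorithm 6.1. Example 5.1 indicates that handling singular iteration matrices without losing the merit function will require more than the usual convexification.
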